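\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\BR}{\mathscr{M}}

\begin{document}
\title{\LARGE\bf Anytime Bounds for Exogenous Systems Coupled to\\ Agents Who Foresee the Incentives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cert\'orio, Martins, La and Arcak designed a dynamic payoff mechanism that stabilizes an exogenous system (ES) through a population of myopic learners, while keeping a Lyapunov-type function $W$ at or below its initial value $W_0$. We ask what remains of this anytime bound when agents foresee the rewards. We keep their hypotheses on the ES and on the switching rules, and allow any finite mixture of myopic learners and agents who maximize discounted payoff net of switching effort. Under a growth condition, the original mechanism still makes every equilibrium path converge. Its bound survives as a discounted average, but can fail at a given instant by an arbitrarily large factor. We then multiply the feedback by a gain in $[1,1+K]$, $K>0$, that rises only when $W$ is within $\varepsilon$ of its record. Without the growth condition, equilibrium paths exist, and all of them converge and satisfy $W\le(1+1/K)W_0+\varepsilon$ at all times, whatever the discount rates and rules. No Lipschitz gain schedule with this range that is inactive for $W\le W_0$ guarantees less than $(1+1/K)W_0$ for all such systems.
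\end{abstract}

\section{Introduction}

An epidemic, or a population of parasites, evolves according to the choices of many individuals, and a policy maker can act on it by rewarding some of these choices. Reaching a good equilibrium is only part of the task. Hospital capacity, for instance, must be respected during the whole transient.

Cert\'orio, Martins, La and Arcak \cite{CMLA} meet both requirements for a large class of \emph{exogenous systems} (ESs). Their payoff mechanism drives the ES and the population to a chosen equilibrium, and confines them meanwhile to a sublevel set $\{W\le W_0\}$ that does not depend on the agents' learning rule.

The agents in \cite{CMLA} respond to the current payoffs. A reward formula is public, however, and changing one's behavior takes effort, so agents have both the means and a reason to look ahead. They may then accept a penalty that they know will be brief. Can an anytime bound be enforced against such agents by a policy maker who does not know how patient they are?

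\subsection{Contributions}

We study finite mixtures of myopic and forward-looking agents, under the hypotheses of \cite{CMLA} on the ES and on the switching rules. Forward-looking agents discount exponentially, have perfect foresight and are individually negligible. The payoffs start at zero, as they do for the bounds in \cite{CMLA}.

Our main result (Theorem~\ref{thm:main}) answers the question affirmatively. It suffices to store one more number, the largest value of $W$ so far, and to raise the feedback gain by a factor of at most $1+K$ near that value. Equilibrium paths then exist, and each of them converges to the target with $W\le(1+1/K)W_0+\varepsilon$ and with an explicit bound on the rewards. Neither the mechanism nor these two bounds depend on the rules, the discount rates or the composition of the population. The theorem also gives existence and convergence for the unmodified mechanism, under a growth condition that both example systems of \cite{CMLA} satisfy.

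Theorem~\ref{thm:lower} shows that a modification is needed. For any gains and any discount rate, there are ESs for which the unmodified mechanism has an equilibrium path violating the bound by as large a factor as one wishes. The same is true if the gain is raised as a bounded Lipschitz function of the current value of $W$. Moreover, the factor $1+1/K$ is the best that can be guaranteed for all ESs by the gain schedules of Definition~\ref{def:gain}.

\section{Related Works}

The design in \cite{CMLA} grew out of epidemic population games \cite{MCL}, and rests on the $\delta$-passivity of learning rules \cite{FS,PMS}. Zusai \cite{Zusai} interpreted the storage function as the net gain from switching, and we use it in that form. Anticipation appears in recent passivity results \cite{HCJM,JM} as a causal filter acting on past data, so the closed loop is still an initial value problem. With perfect foresight, present behavior depends on future payoffs and the closed loop is a forward--backward system.

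Perfect foresight dynamics for population games go back to Matsui and Matsuyama \cite{MM}. Hofbauer and Sorger \cite{HS} analyzed potential games using a Hamiltonian as a Lyapunov function, and H\"ofer \cite{Hofer} recently proved that the limit points of equilibria of discounted potential mean field games on the torus are stationary. The other classical route to convergence is the monotonicity condition of Lasry and Lions \cite{LL}, developed for finite state spaces in \cite{GMS}. The link between mean field games and pairwise comparison rules is studied in \cite{BP,Yoshioka}. In our setting the payoffs depend on the whole past of the population through a nonlinear ES, and this dependence is not assumed to be monotone or to derive from a potential. Aurell et al.\ \cite{ACDL} compute optimal epidemic incentives for forward-looking agents whose preferences are known. We are not aware of an earlier anytime bound that holds along all equilibrium paths for unknown discount rates and switching costs.

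Three ingredients of our proof are adapted from earlier work. Identity \eqref{eq:Sdot} is a Hamiltonian identity of the kind used in \cite{HS}. Inequality \eqref{eq:phidot} is the computation of \cite{LL} applied to a path and its own time shift; such shifts are also used in regularity theory \cite{GM}. The balance for the function $\Phi$ in \eqref{eq:Phi} is that of a one-sided play operator in the theory of hysteresis \cite{BS}.

\section{Population Games, Learning Rules and Foresight}

Agents choose among $n$ strategies, and $\X\subset\R^n$ is the probability simplex. The payoff vector is $p=r-c$, where $r$ collects the rewards and $c$ the intrinsic costs. We write $\|\cdot\|$ for the maximum norm, $[s]_+=\max\{s,0\}$, and $\BR(p)=\arg\max_{x\in\X}p^\top x$.

A \emph{learning rule} is a Lipschitz map $\tau:\X\times\R^n\to[0,\bar\tau]^{n\times n}$ of switching rates. It induces the vector field
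\[
V_i(x,p)=\sum_{j=1}^n\big(x_j\tau_{ji}(x,p)-x_i\tau_{ij}(x,p)\big).
\]

\begin{definition}
A rule is \emph{Nash stationary} (NS) if $V(x,p)=0$ exactly when $x\in\BR(p)$. It is \emph{positively correlated} (PC) if $p^\top V(x,p)>0$ whenever $V(x,p)\ne0$. It is \emph{$\delta$-passive} if there are a differentiable $\St\ge0$ and a continuous $\mathcal P\ge0$, each vanishing exactly where $V$ does, such that
\begin{equation}\label{eq:pass}
\nabla_x\St^\top V+\nabla_p\St^\top z\le-\mathcal P+z^\top V\quad\text{for all }z\in\R^n .
\end{equation}
\end{definition}

The population consists of finitely many classes $\nu$, with masses $\mu_\nu>0$ that sum to one. Class $\nu$ has its own rule, and its state $x^\nu\in\X$ obeys
\begin{equation}\label{eq:edm}
\dot x^\nu=V^\nu(x^\nu,u^\nu),\qquad x:=\sum_\nu\mu_\nu x^\nu .
\end{equation}
Here $u^\nu(t)\in\R^n$ is the class's valuation of the strategies. The policy maker observes the aggregate $x$, but not the individual classes.

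A \emph{myopic} class has $u^\nu=p$, as in \cite{CMLA}. We assign it the discount rate $\theta_\nu=\infty$, with $1/\theta_\nu=0$.

A \emph{forward-looking} class, whose index we omit, has a discount rate $\theta\in(0,\infty)$. An agent using strategy $i$ selects switching rates $a\in[0,\bar\tau]^n$ at an effort cost $\ell_i(a)\in[0,\infty]$, where $\ell_i$ is lower semicontinuous and $\ell_i(0)=0$. She takes the path $p$ as given. With $\iota(s)$ denoting her strategy at time $s$ and $\iota(t)=i$, her valuation is the supremum over all policies
\begin{equation}\label{eq:value}
u_i(t)=\sup\,\mathbb E\!\int_t^\infty\! e^{-\theta(s-t)}\big(\theta p_{\iota(s)}(s)-\ell_{\iota(s)}(a(s))\big)ds .
\end{equation}
The factor $\theta$ only fixes the unit of $\ell$. Let
\[
h_i(u)=\max_a\Big\{\sum_j a_j(u_j-u_i)-\ell_i(a)\Big\}.
\]
We assume that the maximum is attained at $a_j=\tau_{ij}(u)$ for a Lipschitz map $\tau$, which is the rule of the class. The convex function $h_i$ then has a Lipschitz selection of subgradients. Hence it is differentiable with a Lipschitz gradient, the optimal rates for $j\ne i$ are unique, and
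\[
V(x,u)=Dh(u)^\top x,\qquad h\ge0,\qquad h(0)=0.
\]

\begin{example}\label{ex:ipc}
Let each $\rho_j$ be bounded, Lipschitz and nondecreasing, zero on $(-\infty,0]$ and positive on $(0,\infty)$. The cost
$\ell_i(a)=\sum_j\sup_s\{a_js-\int_0^s\rho_j\}$ yields the impartial pairwise comparison rule $\tau_{ij}(u)=\rho_j(u_j-u_i)$, which is NS, PC and $\delta$-passive \cite{FS,CMLA}. The cost $\frac12\|a\|_2^2$ yields the capped Smith rule $\tau_{ij}(u)=\min\{[u_j-u_i]_+,\bar\tau\}$.
\end{example}

Suppose that $p$ is continuous and $e^{-\theta t}\|p(t)\|$ is integrable. By \eqref{eq:value}, the valuations for two such paths satisfy
\begin{equation}\label{eq:lip}
\|u(t)-\tilde u(t)\|\le\theta\int_t^\infty e^{-\theta(s-t)}\|p(s)-\tilde p(s)\|\,ds,
\end{equation}
and $\tilde u=0$ when $\tilde p=0$. By dynamic programming (see \cite{GMS} for finite horizons), $u$ is the unique solution of
\begin{equation}\label{eq:hjb}
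\dot u=\theta(u-p)-h(u),\qquad e^{-\theta t}u(t)\to0,
\end{equation}
and the rates $\tau(u)$ are optimal. Indeed, the finite-horizon values solve the differential equation and converge to $u$ locally uniformly, and Dynkin's formula identifies any solution of \eqref{eq:hjb} with \eqref{eq:value}.

The following lemma replaces the storage inequality of \cite{CMLA}. For a myopic class it says that a certain integral $E$ is nonnegative. For a forward-looking class, $E$ can be negative.

\begin{lemma}\label{lem:storage}
Consider a class whose rule is NS, PC and $\delta$-passive. Let $(x,u)$ be its response to a $C^1$ payoff path with $p(0)=0$. For $k>0$, put
\[
E(t)=\int_0^t(\dot p+kp)^\top\dot x\,ds .
\]
There is a locally Lipschitz function $Z$ such that
\begin{align}
Z(t)&\ge k\int_0^tu^\top\dot x\,ds\ge0,\label{eq:Z1}\\
E&\ge Z-\dot Z/\theta\quad\text{almost everywhere},\label{eq:Z2}\\
|Z-E|&\le\kappa\,(\|p\|+\|u\|),\label{eq:Z3}
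\end{align}
where $\kappa$ depends only on $k$ and on the class.
\end{lemma}

\begin{proof}
Write $S(t)=\St(x(t),u(t))$. By NS, $\St(\cdot,0)=0$. For a myopic class, \eqref{eq:pass} gives $\int_0^t\dot p^\top\dot x\ge S(t)\ge0$, and we take $Z=E$.

Let the class be forward-looking. Since $z$ is arbitrary in \eqref{eq:pass}, we have $\nabla_p\St=V$. Therefore $\St(x,u)=x^\top h(u)$, and \eqref{eq:pass} gives $h(u)^\top\dot x\le0$. Also $u^\top\dot x\ge S$, because $\ell_i\ge0$. Put $\varphi=\dot u^\top\dot x$. By \eqref{eq:hjb},
\begin{equation}\label{eq:Sdot}
\dot S=\varphi+h(u)^\top\dot x=\theta(u-p)^\top\dot x,\qquad \dot S\le\varphi .
\end{equation}

The matrix $A(t)=Dh(u(t))$ is locally Lipschitz, and almost everywhere
\[
\ddot u=\theta(\dot u-\dot p)-A\dot u,\qquad \ddot x=A^\top\dot x+\dot A^\top x .
\]
The $i$-th entry of $\dot A\dot u$ is the limit as $s\to0$ of
\[
s^{-2}\big(\nabla h_i(u(t+s))-\nabla h_i(u(t))\big)^\top\big(u(t+s)-u(t)\big),
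\]
which is nonnegative by convexity. The two terms containing $A$ cancel in $\dot\varphi$, so
\begin{equation}\label{eq:phidot}
\dot\varphi=\theta\varphi-\theta\dot p^\top\dot x+x^\top\dot A\dot u\ \ge\ \theta\varphi-\theta\dot p^\top\dot x .
\end{equation}

Define $Z=E+(\varphi+kS)/\theta$. From \eqref{eq:Sdot} and \eqref{eq:phidot},
\[
\dot Z\ge\varphi+k\,u^\top\dot x .
\]
The right side is at least $\varphi+kS=\theta(Z-E)$, which proves \eqref{eq:Z2}. It is also at least $\dot S+k\,u^\top\dot x$. Since $p(0)=0$, \eqref{eq:Sdot} gives
\[
Z(0)\ge\varphi(0)/\theta\ge u(0)^\top\dot x(0)\ge S(0),
\]
and \eqref{eq:Z1} follows by integration. Finally, \eqref{eq:Z3} holds because $V$ is bounded and $h$ is Lipschitz with $h(0)=0$.
\end{proof}

\section{Main Result}

The ES has state $y\in\Y\subset\R^m$ and dynamics
\begin{equation}\label{eq:es}
\dot y=f(y;x).
\end{equation}
The map $f$ is locally Lipschitz on $\mathbb O\times\X$, for an open set $\mathbb O\supset\Y$. For continuous inputs in $\X$, solutions that start in $\Y$ stay there as long as they exist. For each constant $x\in\X$ there is a unique rest point $y^*(x)\in\Y$. The hypotheses of \cite[Theorem 1]{CMLA} are as follows.

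(i) A $C^1$ function $\U\ge0$ satisfies $\nabla_y\U(y;x)^\top f(y;x)\le0$ on $\Y\times\X$.

(ii) The sublevel sets of $\U$ in $\Y\times\X$ are compact.

(iii) For each constant $x$, the largest invariant set on which $\nabla_y\U^\top f=0$ is $\{y^*(x)\}$.

(iv) $\nabla_x\U(y^*(x);x)=0$ for all $x\in\X$.

(v) The rule of each class is NS, PC and $\delta$-passive.

\noindent For the unmodified mechanism only, we also use a growth condition.

(vi) $\|\nabla_x\U\|/(1+\U)$ is bounded on $\Y\times\X$.

Fix $p^*\in\R^n$, a target $x^*\in\BR(p^*)$ and gains $k_1,k_2,k_3>0$. Define the nonnegative function
\[
W(y,x)=k_1\U(y;x)+\tfrac{k_2}{2}\|x-x^*\|_2^2+k_3(x^*-x)^\top p^*,
\]
and write $w(t)=W(y(t),x(t))$ and $W_0=w(0)$. We consider the mechanism
\begin{equation}\label{eq:mech}
\dot p=-g(t)\nabla_xW(y,x)-k_3p,\quad p(0)=0,\quad r=c+p .
\end{equation}
With $g\equiv1$ this is the mechanism of \cite{CMLA}, whose anytime bound for myopic agents reads $w(t)\le W_0$. For $K\ge0$ and $\varepsilon>0$, we propose the \emph{record gain}
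\begin{equation}\label{eq:record}
\begin{aligned}
M(t)&=\max\Big\{W_0+\varepsilon,\ \max_{s\le t}w(s)\Big\},\\
g(t)&=1+\frac K\varepsilon\,[w(t)-M(t)+\varepsilon]_+ .
\end{aligned}
\end{equation}
It takes values in $[1,1+K]$ and equals $1$ whenever $w(t)\le W_0$. The choice $K=0$ gives the unmodified mechanism.

\begin{definition}
An \emph{equilibrium path} is a solution of \eqref{eq:edm}, \eqref{eq:es} and \eqref{eq:mech} on $[0,\infty)$ such that, for every forward-looking class, $e^{-\theta_\nu t}\|p(t)\|$ is integrable and $u^\nu$ is given by \eqref{eq:value}.
\end{definition}

We assume neither uniqueness nor boundedness of equilibrium paths. Let $\vartheta=\min_\nu\theta_\nu$, or let $\vartheta$ be any positive number if all classes are myopic.

\begin{theorem}\label{thm:main}
Assume (i)--(v) and use the mechanism \eqref{eq:mech}--\eqref{eq:record}. If $K=0$, assume also (vi). For all initial states $y(0)\in\Y$ and $x^\nu(0)\in\X$ an equilibrium path exists, and every equilibrium path has the following properties.

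(a) $(y,x,p)(t)\to(y^*(x^*),x^*,p^*)$ as $t\to\infty$.

(b) For all $t\ge0$,
\[
\vartheta\int_t^\infty e^{-\vartheta(s-t)}w(s)\,ds\le W_0 .
\]

(c) If $K>0$, then for all $t\ge0$,
\begin{align}
w(t)&\le\overline W:=\Big(1+\frac1K\Big)W_0+\varepsilon,\label{eq:anytime}\\
\|r(t)-c\|&\le\frac{1+K}{k_3}\max_{W\le\overline W}\|\nabla_xW\|.\label{eq:reward}
\end{align}
\end{theorem}

\begin{proof}
Steps 1--4 concern an arbitrary equilibrium path.

\emph{Step 1: energy balance.} Let $\sigma=[w-M+\varepsilon]_+$ and
\begin{equation}\label{eq:Phi}
\Phi=w+\frac{K}{2\varepsilon}\sigma^2+K(M-W_0-\varepsilon).
\end{equation}
The three terms are nonnegative, and $\Phi(0)=W_0$. The record $M$ is locally Lipschitz, and it is locally constant where $w<M$. Hence $\sigma\dot M=\varepsilon\dot M$ almost everywhere, and
\[
\dot\Phi=\dot w+\frac K\varepsilon\sigma(\dot w-\dot M)+K\dot M=g\dot w .
\]
Put $d=-\nabla_yW^\top f\ge0$. By \eqref{eq:mech}, $g\dot w=-gd-(\dot p+k_3p)^\top\dot x$. Let $E^\nu$ and $Z^\nu$ be given by Lemma~\ref{lem:storage} with $k=k_3$. Then
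\begin{equation}\label{eq:balance}
\Phi+\int_0^tgd\,ds+\sum_\nu\mu_\nu E^\nu=W_0 .
\end{equation}
By \eqref{eq:Z3}, with $\kappa$ the largest of the constants of the classes,
\begin{multline}\label{eq:upper}
\Phi+\int_0^tgd\,ds+\sum_\nu\mu_\nu Z^\nu\\
\le W_0+\kappa\big(\|p\|+\max_\nu\|u^\nu\|\big).
\end{multline}

\emph{Step 2: the discounted bound.} Let $Y=\sum_\nu\mu_\nu Z^\nu/\theta_\nu$, so that $0\le\vartheta Y\le\sum_\nu\mu_\nu Z^\nu$. By \eqref{eq:Z2} and \eqref{eq:balance}, we have $\Phi-W_0\le\dot Y-\vartheta Y$ almost everywhere. Thus, for $t\le T$,
\[
\int_t^Te^{-\vartheta s}(\Phi(s)-W_0)\,ds\le e^{-\vartheta T}Y(T).
\]
If all classes are myopic, then $Y=0$. Otherwise $e^{-\vartheta s}\|p(s)\|$ is integrable, so it tends to zero along some sequence $T_j\to\infty$. For a forward-looking class, \eqref{eq:lip} gives
\[
e^{-\vartheta T}\|u^\nu(T)\|\le\theta_\nu\int_T^\infty e^{-\vartheta s}\|p(s)\|\,ds\to0 .
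\]
By \eqref{eq:upper}, $e^{-\vartheta T_j}Y(T_j)\to0$. In both cases,
\begin{equation}\label{eq:disc}
\vartheta\int_t^\infty e^{-\vartheta(s-t)}\Phi(s)\,ds\le W_0\quad\text{for all }t\ge0 .
\end{equation}
Since $w\le\Phi$, this proves (b).

\emph{Step 3: uniform bounds.} Suppose that $K>0$. The record never decreases, so $\Phi(s)\ge K(M(t)-W_0-\varepsilon)$ for all $s\ge t$. Inserting this in \eqref{eq:disc} gives $M(t)\le\overline W$, which implies \eqref{eq:anytime}. The set $\{W\le\overline W\}$ is compact by (ii), and variation of constants in \eqref{eq:mech} gives \eqref{eq:reward}.

Suppose that $K=0$. By (vi), $\|\nabla_xW\|\le C(1+W)$ for some constant $C$. By (b), the integral of $w$ over any interval of length one is at most $e^\vartheta W_0/\vartheta$. Variation of constants gives
\[
\|p(t)\|\le\bar p:=\frac{C\,(1+e^\vartheta W_0/\vartheta)}{1-e^{-k_3}} .
\]
Then $\|u^\nu\|\le\bar p$ by \eqref{eq:lip}, and $w\le W_0+2\kappa\bar p$ by \eqref{eq:upper}.

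\emph{Step 4: convergence.} By Step 3 and \eqref{eq:lip}, $(y,x)$ stays in a compact subset of $\Y\times\X$, and $y$, $p$, $x^\nu$ and $u^\nu$ are bounded and have bounded derivatives. The record has a finite limit $M_\infty$. By \eqref{eq:Z1} and \eqref{eq:upper}, the nonnegative functions $d$ and $(u^\nu)^\top\dot x^\nu$ are integrable on $[0,\infty)$.

Take any sequence $t_j\to\infty$. Along a subsequence, the paths shifted by $t_j$ converge locally uniformly. The limit is a bounded solution on $\R$ of the same differential equations, with $M_\infty$ in place of $M$, and we keep the same letters for it. On it, $d\equiv0$ and $(u^\nu)^\top\dot x^\nu\equiv0$.

By PC each $x^\nu$ is constant, and by (iii) $y\equiv y^*(x)$. Hence $g$ is constant. By (iv), the only solution of the differential equation in \eqref{eq:mech} that is bounded on $\R$ is
\[
p\equiv g\,\big(p^*+\tfrac{k_2}{k_3}(x^*-x)\big).
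\]

We claim that $x^\nu\in\BR(p)$ for every class. By NS, $x^\nu\in\BR(u^\nu(t))$ for all $t$, which settles the myopic classes. For a forward-looking class, $(x^\nu)^\top h(u^\nu)=\St(x^\nu,u^\nu)=0$ and $h\ge0$. Thus
\[
\tfrac{d}{dt}(x^\nu)^\top(u^\nu-p)=\theta_\nu(x^\nu)^\top(u^\nu-p),
\]
and $\dot u^\nu_j\le\theta_\nu(u^\nu_j-p_j)$ for every $j$. Boundedness forces $(x^\nu)^\top u^\nu=(x^\nu)^\top p$ and $u^\nu_j\ge p_j$. Therefore $(x^\nu)^\top p=\max_ju_j^\nu\ge\max_jp_j$, as claimed.

It follows that $x\in\BR(p)$, so
\[
0\ge(x^*-x)^\top p/g=(x^*-x)^\top p^*+\tfrac{k_2}{k_3}\|x-x^*\|_2^2 .
\]
Both terms on the right are nonnegative, and hence $x=x^*$. Since $(t_j)$ was arbitrary, the original path satisfies $(y,x)\to(y^*(x^*),x^*)$. The limit of $w$ is at most $W_0$ by (b), so $g\to1$. Then \eqref{eq:mech} gives $p\to p^*$.

\emph{Step 5: existence.} Choose $L$ larger than the bound on $w$ found in Step 3. Let $\chi$ be a $C^1$, concave, nondecreasing function that is the identity on $[0,L]$ and constant on $[L+1,\infty)$. Let $\zeta:\mathbb O\to[0,1]$ be smooth, compactly supported, and equal to $1$ on the projection of $\{W\le L\}$.

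Replace $W$ by $\chi(W)$, and $f$ by $\zeta f$. The new ES has global solutions. They are time changes of solutions of \eqref{eq:es}, so they stay in $\Y$. The gradient $\nabla_x\chi(W)$ is bounded on $\Y\times\X$.

Let $\mathcal C$ be the set of families $(x^\nu)$ of paths in $\X$ that have the given initial values and Lipschitz constant $\max_\nu\sup\|V^\nu\|$. This set is convex, and it is compact for locally uniform convergence. An element of $\mathcal C$ determines in turn $y$, $g$, a uniformly bounded $p$, the valuations $u^\nu$, and a new element of $\mathcal C$ through \eqref{eq:edm}. Each step is continuous; for the valuations this follows from \eqref{eq:lip} and dominated convergence. The Schauder--Tychonoff theorem gives a fixed point, which is an equilibrium path of the truncated system.

The bounds on $w$ in Steps 1--3 used only three properties of $f$ and the $C^1$ function $W$: that $W\ge0$, that $\nabla_yW^\top f\le0$, and, if $K=0$, that $\|\nabla_xW\|\le C(1+W)$. These persist after truncation with the same $C$, since $\chi'(s)(1+s)\le1+\chi(s)$. Hence $\chi(W)<L$ along the path, and neither truncation is ever active.
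\end{proof}

If all classes are myopic, \eqref{eq:balance} gives $w\le W_0$, so the record gain is never triggered and the paths are those of the unmodified mechanism. If $p^*=0$, then $W$ does not depend on $k_3$, and the factor $1+K$ in \eqref{eq:reward} can be offset by increasing $k_3$ without affecting \eqref{eq:anytime}.

The proof also explains the role of the record. By \eqref{eq:disc}, forward-looking agents can push $\Phi$ above $W_0$ only if it comes down again later. Setting a new record adds to $\Phi$ an amount that never comes down.

\section{Lower Bounds}

We now compare the record gain with other ways of choosing $g$ in \eqref{eq:mech}.

\begin{definition}\label{def:gain}
Fix $W_0>0$ and $K\ge0$. A \emph{gain schedule with ceiling $1+K$} assigns to each continuous $w:[0,\infty)\to\R$ with $w(0)=W_0$ a continuous signal $g[w]$ with values in $[1,1+K]$, such that:

1) $g[w](t)=1$ whenever $w(t)\le W_0$;

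2) $|g[w](t)-g[\tilde w](t)|\le C\max_{s\le t}|w(s)-\tilde w(s)|$ for a constant $C$;

3) $g[w]$ is locally Lipschitz in time whenever $w$ is.

\noindent It is \emph{memoryless} if $g[w](t)=\gamma(w(t))$ for a Lipschitz function $\gamma$.
\end{definition}

The record gain is such a schedule. The unmodified mechanism corresponds to the memoryless schedule $g\equiv1$.

\begin{theorem}\label{thm:lower}
Let $n=2$, $x^*=(1,0)$ and $p^*=0$. Fix positive $k_1,k_2,k_3,\theta,W_0$ and a gain schedule with ceiling $1+K$. Let the population be one forward-looking class with discount rate $\theta$ and the Smith rule capped at $\bar\tau=1+2k_2/k_3$. Let $\Lambda>W_0$, and suppose that either

(a) $K(\Lambda-W_0)<W_0$, or

(b) the schedule is memoryless.

\noindent Then there are an ES on $\R^2$ satisfying (i)--(iv) and (vi), and an equilibrium path with $w(0)=W_0$, such that at some time $t$
\[
\min_{x'\in\X}W(y(t),x')>\Lambda .
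\]
\end{theorem}

Because of the minimum over $x'$, the ES state itself leaves the projection of $\{W\le\Lambda\}$. Part (a) shows that \eqref{eq:anytime} is optimal up to $\varepsilon$. Part (b) shows that a schedule needs memory to give any bound that is valid for all ESs. The ES in the theorem depends on $\Lambda$ and on the schedule.

\begin{proof}
We first prescribe a path on which the agents keep switching through a brief penalty, and then build an ES that produces this penalty.

Put $K'=K$ in case (a) and $K'=0$ in case (b). Choose $H>\Lambda-W_0$ with $K'H<W_0$. Then choose $\beta>0$ and $\xi_0\in(0,1)$ such that
\begin{equation}\label{eq:choice}
\begin{gathered}
W_0+H-2\beta>\Lambda,\qquad W_0-K'H>3\beta,\\
k_2(1-\xi_0)^2<\beta/2 .
\end{gathered}
\end{equation}
Write $x=(\xi,1-\xi)$, $v=u_1-u_2$ and $\pi=p_1-p_2$. In these coordinates $W=k_1\U+k_2(1-\xi)^2$.

\emph{Step 1: a reference path.} Apply Theorem~\ref{thm:main} with $g\equiv1$ to the uncoupled ES $\dot y=-y$, $\U=y^2$, starting from $\xi(0)=\xi_0$. On the resulting path $\xi<1$, because the switching rates are bounded, and
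\[
\dot\pi+k_3\pi=F:=2k_2(1-\xi).
\]
Hence $0<\pi\le2k_2/k_3$ for $t>0$. By \eqref{eq:hjb}, $\dot v=\Theta(t)v-\theta\pi$ with $\Theta\ge\theta$. Since $v$ is bounded,
\[
v(t)=\theta\int_t^\infty e^{-\int_t^s\Theta}\,\pi(s)\,ds\in(0,2k_2/k_3].
\]
The path is therefore smooth and satisfies
\begin{equation}\label{eq:two}
\dot\xi=(1-\xi)v,\qquad \dot v=\theta(v-\pi)+v^2/2 .
\end{equation}

\emph{Step 2: a brief penalty.} Let $t_*=3/2$. Let $\psi$ be a smooth bump supported in $[-1,1]$, nondecreasing on $[-1,0]$ and nonincreasing on $[0,1]$, with $\psi(0)=1$. Fix $\bar N$ with $\bar N\dot\xi(t_*)>(1+K)H$. For $N\in[0,\bar N]$ and small $\varsigma>0$, define $b$ by $b(0)=0$ and
\[
\dot b(t)=N\Big(\psi\Big(\frac{t-t_*}{\varsigma}\Big)-c_1\psi_1(t)-c_2\psi_2(t)\Big).
\]
Here $\psi_1,\psi_2$ are fixed smooth functions supported in $(1,2)$, whose moment vectors $(\int\psi_i,\int t\psi_i)$ are linearly independent. The coefficients $c_i=O(\varsigma)$ are chosen so that $\int\dot b=\int t\dot b=0$. Then $b$ is supported in $(1,2)$, $\int b=0$, and $\sup|b|+\int|\dot b|=O(\varsigma)$. All estimates as $\varsigma\to0$ are uniform in $N$.

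Set
\begin{align*}
\tilde v&=v+\theta b,\qquad 1-\tilde\xi=(1-\xi)e^{-\theta\int_0^tb},\\
\tilde\pi&=\pi-\dot b+(\theta+v+\theta b/2)\,b .
\end{align*}
This triple solves \eqref{eq:two} and agrees with the reference path outside $(1,2)$. For small $\varsigma$ we have $0<\tilde v<\bar\tau$, so $\dot{\tilde\xi}>0$. Moreover, $\dot{\tilde\xi}\to\dot\xi$ uniformly.

Let $\tilde F=\dot{\tilde\pi}+k_3\tilde\pi$, so that $\tilde F=F-\ddot b+O(|b|+|\dot b|)$. Write
\[
\tilde F\dot{\tilde\xi}=\varrho-\Pi,\qquad
\Pi(t)=\frac N\varsigma\,\psi'\Big(\frac{t-t_*}{\varsigma}\Big)\dot{\tilde\xi}(t).
\]
Then $\varrho\to F\dot\xi$ in $L^1(0,2)$, and $\int_0^2|F\dot\xi|\le k_2(1-\xi_0)^2<\beta/2$. The function $\Pi$ is nonnegative before $t_*$ and nonpositive after it. Both $A_+=\int_0^{t_*}\Pi$ and $A_-=-\int_{t_*}^2\Pi$ tend to $N\dot\xi(t_*)$. Fix $\varsigma$ so small that
\[
\int_0^2|\varrho|<\beta/2,\qquad A_-\le A_++\beta
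\]
for all $N$, and $A_+>(1+K)H$ for $N=\bar N$.

\emph{Step 3: the path of $W$.} For $\lambda\in(0,1]$, let $w$ solve
\begin{equation}\label{eq:w}
\dot w=-2\lambda Q-\frac{\tilde F\dot{\tilde\xi}}{g[w]},\qquad Q:=w-k_2(1-\tilde\xi)^2,
\end{equation}
with $w(0)=W_0$. By property 2) and Picard iteration, there is a unique global solution, and it depends continuously on $N$. On $[0,2]$ it is bounded uniformly in $N$ and $\lambda$. Fix $\lambda$ so small that, for all $N$,
\begin{equation}\label{eq:small}
\int_0^2\big(|\varrho|+2\lambda(1+K)|Q|\big)\le\beta .
\end{equation}
Then $w(t)$ is within $\beta$ of $W_0+\int_0^t\Pi/g$ on $[0,2]$.

The number $\int_0^{t_*}\Pi/g$ is zero for $N=0$ and exceeds $H$ for $N=\bar N$. Fix an $N$ for which it equals $H$. Then
\begin{equation}\label{eq:peak}
Q(t_*)\ge W_0+H-2\beta>\Lambda .
\end{equation}

We claim that $w\ge W_0-K'H-2\beta$ on $[0,2]$. In case (a), $g\le1+K$ gives $A_+\le(1+K)H$, and $g\ge1$ gives
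\[
\int_0^t\Pi/g\ge\min\{0,H-A_-\}\ge-KH-\beta .
\]
In case (b), let $\Gamma(s)=W_0+\int_{W_0}^s\gamma$. This function is increasing and is the identity below $W_0$. By \eqref{eq:w} and \eqref{eq:small},
\[
\Gamma(w(t))=W_0+\int_0^t(\Pi-\varrho-2\lambda gQ)\ge W_0-2\beta .
\]
This proves the claim, and \eqref{eq:choice} now gives $Q>0$ on $[0,2]$.

Outside $(1,2)$, equation \eqref{eq:w} reads
\[
\dot Q=-2\lambda Q+(1-1/g)F\dot\xi .
\]
The last term is nonnegative and integrable. So $Q$ stays positive and tends to zero, and there is $T\ge2$ such that $w<W_0$ on $[T,\infty)$. On $[0,1]$, $w$ decreases from $W_0$. By property 1), $g=1$ and $\dot Q=-2\lambda Q$ outside $(1,T)$. By property 3), $\dot Q$ is locally Lipschitz.

\emph{Step 4: the ES.} For $\alpha>0$, define functions of time by
\begin{gather*}
\eta=\sqrt{\frac{Q}{k_1(1+\alpha^2)}},\qquad \omega=\frac{\dot Q+2\lambda Q}{2\alpha Q},\\
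z(t)=-(1+\alpha^2)\int_0^t\omega\eta\,ds .
\end{gather*}
Since $\dot{\tilde\xi}>0$ and $\omega$ vanishes outside $(1,T)$, we may regard $\omega$ and $z$ as functions of $x_1=\tilde\xi(t)$, extended by constants to $\R$. Then $\omega$ is Lipschitz, and $z$ is $C^1$ with a bounded derivative.

Let $J(y_1,y_2)=(-y_2,y_1)$ and $y^*(x)=(z(x_1),0)$, and define
\begin{align*}
f(y;x)&=\big(\omega(x_1)J-\lambda\,\mathrm{Id}\big)\big(y-y^*(x)\big),\\
\U(y;x)&=\|y-y^*(x)\|_2^2 .
\end{align*}
We have $\nabla_y\U^\top f=-2\lambda\U$ and $\|\nabla_x\U\|\le2|z'|\sqrt{\U}$. Conditions (i)--(iv) and (vi) follow.

Because $\dot\eta=(\alpha\omega-\lambda)\eta$, the bounded path $y=(z+\alpha\eta,\eta)$ solves \eqref{eq:es} with input $x=(\tilde\xi,1-\tilde\xi)$. Along it $k_1\U=Q$, so $W=w$. The chain rule gives
\[
\dot w=-2\lambda Q+(\partial_{x_1}W-\partial_{x_2}W)\,\dot{\tilde\xi}.
\]
Comparison with \eqref{eq:w} shows that $g\,(\partial_{x_1}W-\partial_{x_2}W)=-\tilde F$. Hence the bounded payoff generated by \eqref{eq:mech} along this path satisfies $p_1-p_2=\tilde\pi$.

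Put $u_1(t)=\theta\int_t^\infty e^{-\theta(s-t)}p_1(s)\,ds$ and $u_2=u_1-\tilde v$. Then $h(u)=(0,\tilde v^2/2)$. By \eqref{eq:two}, $u$ is a bounded solution of \eqref{eq:hjb}, and $\dot x=V(x,u)$. We have thus constructed an equilibrium path. For every $x'\in\X$,
\[
W(y(t_*),x')\ge k_1\eta(t_*)^2=Q(t_*)/(1+\alpha^2).
\]
By \eqref{eq:peak}, this exceeds $\Lambda$ when $\alpha$ is small.
\end{proof}

\section{Examples}

Conditions (i)--(iv) are established in \cite[\S VI]{CMLA} for the two systems below, so Theorem~\ref{thm:main} applies to them for every $K>0$. We check (vi), which covers $K=0$, and then carry out a design.

\subsection{Leslie--Gower Model}

Here $\Y=(0,\infty)^2$. Up to a bounded term, $\U$ is a combination of the functions $\ln y_i+y_i^*(x)/y_i$, $i=1,2$, with positive $C^1$ coefficients depending on $x$. The entries of $\nabla_x\U$ are combinations of $1$, $\ln y_i$ and $1/y_i$ with bounded coefficients. Each of these is $O(1+\U)$, because $y_i^*$ is bounded away from zero. Hence (vi) holds.

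\subsection{An Epidemic Cap That Withstands Foresight}

With the parameters of the design example in \cite{CMLA}, the infected and recovered fractions obey
\begin{align*}
\dot I&=\big(B(x)(1-I-R)+0.005\,I-0.1052\big)I,\\
\dot R&=0.1\,I-0.0112\,R+0.005\,RI
\end{align*}
on $\Y=\{I>0,\ R\ge0,\ I+R\le1\}$. There are three strategies, and the transmission rate $B$ is a quadratic form with values in $[0.13,0.5]$ on $\X$. With $(I^*,R^*)=y^*(x)$,
\[
\U=I-I^*+I^*\ln\frac{I^*}{I}+\frac{B(x)\,(R-R^*)^2}{2(0.1+0.005R^*)} .
\]
The only unbounded term in $\nabla_x\U$ is a bounded multiple of $\ln I$, so (vi) holds.

The initial state has $B(x(0))=0.13$ and $(I,R)(0)=(0.019,0.172)$. The rest point for this transmission rate is approximately $(0.01914,0.17237)$, which gives $\U<10^{-5}$ at time zero. The goal in \cite{CMLA} is to keep $I\le0.1$.

At any rest point, $R^*\ge I^*/0.112$ and
\[
1-I^*-R^*\ge2\,(0.1052-0.005\,I^*).
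\]
These inequalities give $I^*<0.08$. Hence $I\ge0.1$ implies
\[
\U\ge0.02+0.08\ln0.8>0.0021 .
\]

Take $p^*=0$, $k_1=2$, $k_2=0.002$, $K=1$, $\varepsilon=10^{-4}$ and any $k_3>0$. Since $\|x-x^*\|_2^2\le2$, we have $W_0<0.00202$ and $\overline W<0.00414$, whereas $I\ge0.1$ requires $W>0.0042$. By Theorem~\ref{thm:main}, every equilibrium path converges to the chosen target and has $I(t)<10\%$ at all times. This holds for every finite mixture of myopic and forward-looking classes satisfying (v), however patient the agents are.

\section{Conclusion}

Foresight affects the two guarantees of \cite{CMLA} differently. Convergence persists at every discount rate under the growth condition (vi), whereas the anytime bound can fail by any factor. A gain that depends on the record of $W$ secures both guarantees without (vi). The price is a factor $1+1/K$ and a margin $\varepsilon$ in the bound, and no gain schedule with the same ceiling improves on that factor for all ESs.

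Our lower bound exhibits one violating path for a specially built ES. We have not determined whether the unmodified mechanism overshoots for the epidemic model above, nor when equilibrium paths are unique. Agents who are large enough to influence the rewards are also outside the present analysis.

\end{document}
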